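# Minimax Stability of Spatiotemporal Covariance Filters under Distribution Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatiotemporal covariance neural networks (STVNNs) filter a multivariate time series with a running estimate of its covariance matrix. They are designed for non-stationary streams, but their stability guarantees assume a fixed covariance. We determine, up to constants, how accurately Lipschitz covariance filters can be tracked under an arbitrary drift profile. We consider $t\ge N\ge4$ samples of a centered, weakly dependent, sub-Gaussian linear process with $N$ variables and bounded covariance. Let $\varepsilon(k)$ be the best bias–variance balance of a sliding window for a $k\times k$ covariance under the given drift. For worst-case inputs, the minimax filter error has order
$$\varepsilon(N)+\varepsilon(N/2)+\varepsilon(N/4)+\cdots,$$
with about $\log\min\{N,1/\varepsilon(N)\}$ terms. It is attained by a covariance update that gives different memories to different groups of principal components. The guarantee covers all Lipschitz filters at once and extends to STVNNs trained on the same stream. The profile need not be known when $\log\log t\lesssim\sqrt N$. Under drift $\nu\le1/N$ per step, the optimal long-run error has order $(N\nu)^{1/3}$. Every fixed weighted average, including exponential forgetting, loses the cube root of a logarithm.

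## 1 Introduction

The covariance matrix is a natural graph for data whose relational structure is unknown. Covariance neural networks apply polynomial filters to this matrix. They thereby process principal components while avoiding the sensitivity of principal component analysis (PCA) to close eigenvalues [1,2]. Cavallo, Sabbaqi and Isufi [3] brought this principle to streaming time series. Their STVNN combines covariance filters with temporal convolutions and updates the covariance with a forgetting factor. They prove stability for a fixed underlying covariance, observe adaptation to distribution shifts in experiments, and leave the theory of such shifts open.

Two difficulties stand in the way. First, a Lipschitz function need not be Lipschitz on matrices in spectral norm [6]. An optimal estimate of a drifting covariance may therefore give suboptimal filter outputs. Second, the samples are dependent and the filters are trained on them, so a guarantee for one filter fixed in advance is insufficient.

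We address both by changing the covariance update. In an approximate eigenbasis, the covariance splits into blocks on which every Lipschitz filter acts boundedly. Small blocks contain little sampling noise and can afford a short memory, while large blocks need a long one. Giving each block its own memory turns out to be optimal.

**Contributions.** For the streams described in the abstract, we prove the following.

**(C1) Multi-rate update.** We construct a covariance estimate that is accurate for all Lipschitz filter banks simultaneously, whatever their order, width and temporal memory. A second version needs no knowledge of the drift and has the same rate when $\log\log t\lesssim\sqrt N$ (Theorem 1).

**(C2) Minimax cost of distribution shifts.** We prove a matching lower bound for every drift profile. It holds for arbitrary estimators, with one known filter and one known input (Theorem 2). Hölder drift costs the filters no more than the usual covariance error, while a recent abrupt change costs an additional logarithm.

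**(C3) Limits of a single memory.** Under bounded drift per step, we find the sharp rate of the best fixed weighted average. It exceeds the minimax rate by an unbounded factor (Theorem 3).

## 2 Related Works

**Covariance neural networks.** Stability was established for static data in [1] and for streams with a fixed covariance in [3]. Kronecker covariance networks [4] include lagged covariances and are analyzed for independent windows of a stationary process. The transferability study [5] keeps the covariance fixed for each recording. Here the target covariance moves, and we ask for the best possible update.

**Functions of perturbed matrices.** Aleksandrov and Peller [6] show that, for bounded spectra, a small perturbation of norm $\delta$ changes a 1-Lipschitz function of an $N\times N$ matrix by $O(\delta\log\min\{N,1/\delta\})$. Applied to a sliding window, this multiplies $\varepsilon(N)$ by a logarithm. We determine how much of that logarithm is statistically necessary. Our linearization uses their combination of dyadic smoothing and Bernstein's inequality [7]. Our blocks satisfy an admissibility condition taken from hierarchical matrices [8].

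**Learning under drift.** Bienstock et al. [9] obtain the cube-root minimax rate for streaming PCA with an eigengap. Adaptive choices of a single look-back window are studied in [10,11], following ideas that go back to Lepski [12]. Our adaptive rule extends the intersection of confidence sets [13] from one window to a vector of windows.

## 3 Problem Formulation

We observe centered vectors $x_1,\dots,x_t\in\mathbb R^N$, with $t\ge N\ge4$. Their covariances $C_s=\mathbb E[x_sx_s^\top]$ lie in $\mathcal C=\{C:0\preceq C\preceq \mathrm{Id}\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

**Filter error.** The frequency response of a filter bank is a matrix-valued function $H:\mathbb R\to\mathbb C^{F'\times F}$. For a symmetric matrix with eigendecomposition $B=\sum_i\lambda_iv_iv_i^\top$, let $H(B)=\sum_iv_iv_i^\top\otimes H(\lambda_i)$. We measure errors by
$$D(B,C)=\sup\big\{\|H(B)-H(C)\|:\ H\text{ is 1-Lipschitz},\ F,F'\ge1\big\}.$$
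This is a metric, and
$$\|B-C\|\le D(B,C)\le\|B-\tfrac12\mathrm{Id}\|+\|C-\tfrac12\mathrm{Id}\|.\tag{1}$$
In particular, $D\le1$ on $\mathcal C$. Let $\operatorname{clip}$ be the projection of $\mathbb R$ onto $[0,1]$. Composing $H$ with it shows that $D(\operatorname{clip}(B),C)\le D(B,C)$ for $C\in\mathcal C$.

**Distribution shifts.** A *drift profile* is a nondecreasing function $\beta:\{1,\dots,t\}\to[0,1]$ with $\beta(1)=0$. A stream has profile $\beta$ if
$$\|C_{t-w+1}-C_t\|\le\beta(w),\qquad w=1,\dots,t.$$
Every covariance path has a profile. For $k>0$ and $0<b\le1$, define
$$\varepsilon(k)=\min_{1\le w\le t}\max\big\{\sqrt{k/w},\,\beta(w)\big\},\qquad n(b)=\big\lfloor\log_2\min\{\sqrt N,1/b\}\big\rfloor .$$
The function $\varepsilon(k)$ is nondecreasing, $\varepsilon(k)/\sqrt k$ is nonincreasing, and $\varepsilon(N)\le1$. Put $k_\ell=N2^{-\ell}$ and $\varepsilon_\ell=\varepsilon(k_\ell)$ for $0\le\ell\le\bar n:=\lfloor\log_2\sqrt N\rfloor$. The minimax rate will be
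$$R_\beta=\sum_{\ell=0}^{n(\varepsilon_0)}\varepsilon(N2^{-\ell}).\tag{2}$$

## 4 Multi-Rate Covariance Updates

We use recent windows to estimate entries, and an older *pilot* window to choose a basis:
$$S_w=\frac1w\sum_{s=t-w+1}^{t}x_sx_s^\top,\qquad A_W=\frac1W\sum_{s=t-3W+1}^{t-2W}x_sx_s^\top .$$
Given a symmetric matrix $A$, order an eigenbasis by eigenvalue. For an interval $I$ of indices, let $\Pi_I$ project onto the corresponding eigenvectors. We write $\Pi^W_I$ when $A=A_W$. Given $b$, the *level* $\ell(I,J)$ of a block $I\times J$ is the largest $\ell\le n(b)$ with $|I|,|J|\le k_\ell$.

The update rests on a deterministic inequality.

**Proposition 1 (Localization).** *For every symmetric $A$ and $b\in(0,1]$, there is a transposition-invariant partition $\mathcal P(A,b)$ of $\{1,\dots,N\}^2$ into products of intervals with the following property. Let $B$ be symmetric, $C\in\mathcal C$, and $\eta_0\ge\dots\ge\eta_{n(b)}\ge0$. If*
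$$\|\Pi_I(B-C)\Pi_J\|\le\eta_{\ell(I,J)}\quad\text{for all }I\times J\in\mathcal P(A,b),$$
*then, for an absolute constant $c$,*
$$D(B,C)\le c\Big(b+\|A-C\|+\sum_{\ell=0}^{n(b)}\eta_\ell\Big).\tag{3}$$

*Proof.* See Appendix A, which constructs the partition from the eigenvalues of $A$.

**Definition 1 (Multi-rate update).** If $\varepsilon_0^2>1/6$, set $\tilde C_t=0$. Otherwise, let $w_\ell^*$ be the largest power of two not exceeding $k_\ell/(3\varepsilon_\ell^2)$. Put $W=w_0^*$ and
$$\tilde C_t=\operatorname{clip}\Big(\sum_{I\times J\in\mathcal P(A_W,\varepsilon_0)}\Pi^W_I\,S_{w^*_{\ell(I,J)}}\,\Pi^W_J\Big).$$

**Unknown drift.** Let $\tau_\ell(w)=\sqrt{k_\ell/w}$. A *plan* $\mathbf w$ is a sequence of powers of two $w_0\ge\dots\ge w_{\bar n}$ with $k_\ell\le w_\ell\le t/3$. Its cost is
$$\operatorname{cost}(\mathbf w)=\sum_{\ell=0}^{n(\tau_0(w_0))}\tau_\ell(w_\ell).$$
Given a threshold $\Gamma$, let $\mathcal K(\mathbf w)$ be the set of $B\in\mathcal C$ satisfying
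$$\|B-A_W\|\le\Gamma\tau_0(W),\qquad\|\Pi^W_I(B-S_w)\Pi^W_J\|\le\Gamma\tau_\ell(w).\tag{4}$$
These constraints range over all $\ell\le\bar n$, all powers of two $W\in[N,w_0]$ and $w\in[k_\ell,\min\{W,w_\ell\}]$, and all intervals with $|I|,|J|\le k_\ell$.

**Definition 2 (Adaptive multi-rate update).** Choose a plan of least cost among those with $\mathcal K(\mathbf w)\neq\emptyset$, and let $\tilde C_t$ be any point of that set. If there is no such plan, set $\tilde C_t=0$.

**Computational complexity.** Given the window averages, Definition 1 takes one eigendecomposition and $O(\log N)$ matrix products. Definition 2 takes at most $2t\sqrt N$ semidefinite feasibility problems of polynomial size. Both cost more than the rank-one update of [3]. Neither changes the network.

## 5 Stability Analysis

### 5.1 Stability of spatiotemporal covariance filters

**Assumption 1.** The stream is $x_s=\sum_{j\ge0}\Psi_{s,j}\xi_{s-j}$, with deterministic matrices $\Psi_{s,j}$. All coordinates of all the vectors $\xi_r$ are independent, centered, of unit variance, and of sub-Gaussian norm at most $\kappa$. Moreover, $\sum_{j\ge0}(1+j)\sup_s\|\Psi_{s,j}\|\le\kappa$. The bound $\kappa\ge2$ is known.

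This covers independent Gaussian samples, finite moving averages and uniformly stable time-varying autoregressions. Below, $c$ denotes a positive constant that depends only on $\kappa$ and may change between occurrences.

**Theorem 1 (Upper bound).** *Let a stream with profile $\beta$ satisfy Assumption 1, and let $u\ge1$. With probability at least $1-e^{-u}$,*
$$D(\tilde C_t,C_t)\le c\,q\,R_\beta$$
*in each of the following cases:*

*(a) $\tilde C_t$ is given by Definition 1, and $q=1+u/\sqrt N$.*

*(b) $\tilde C_t$ is given by Definition 2 with $\Gamma=c_\kappa q$, where $q=1+(u+\log\log t)/\sqrt N$ and $c_\kappa$ is a suitable constant depending only on $\kappa$.*

*Proof.* See Appendix B.

**Theorem 2 (Lower bound).** *For every $t\ge N\ge4$ and every profile $\beta$, there are a scalar polynomial $h$, 1-Lipschitz on $[0,1]$, and a unit vector $x$ with the following property. For every estimator $\hat y(x_1,\dots,x_t)$, some independent Gaussian stream with profile $\beta$ satisfies*
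$$\mathbb P\big(\|\hat y-h(C_t)x\|\ge c_0R_\beta\big)\ge0.3,$$
*where $c_0>0$ is an absolute constant.*

*Proof.* See Appendix C.

Thus $R_\beta$ is, up to constants, the smallest error that can be guaranteed with probability $3/4$. Two families of profiles illustrate the formula.

*Gradual shifts.* Let $\beta(w)=\min\{1,\nu(w-1)^\alpha\}$, with $\alpha>0$ and $\nu N^\alpha\le1$. For $2\le k\le N$, we have $\varepsilon(k)\asymp\sqrt{k/t}+(\nu k^\alpha)^{1/(2\alpha+1)}$. The sum (2) is geometric, so, with constants depending on $\alpha$,
$$R_\beta\asymp\sqrt{N/t}+(\nu N^\alpha)^{1/(2\alpha+1)}.$$

*Abrupt shifts.* Let $\beta(w)=\Delta\,\mathbf 1\{w>r\}$, with an integer $1\le r\le N/\Delta^2\le t$. The covariance has then been constant for $r$ steps, and earlier covariances are within $\Delta$ of it. Here $\varepsilon(k)=\min\{\sqrt{k/r},\Delta\}$ for $k\le N$, and
$$R_\beta\asymp\Delta\Big(1+\log\min\Big\{N,\frac1\Delta,\frac N{r\Delta^2}\Big\}\Big).$$
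The covariance can be estimated to accuracy $O(\Delta)$, but its filters incur a logarithm that no method avoids. This factor fades as samples accumulate after the change.

Over a whole stream, these transient logarithms average out.

**Corollary 1.** *Let Assumption 1 hold up to time $\bar t\ge N$, and let $V\ge\max\{1,\sum_{s<\bar t}\|C_{s+1}-C_s\|\}$. At each $t\ge N$, run the update of Theorem 1(b) with $u+\log\bar t$ in place of $u$. Output $0$ at earlier times. With probability at least $1-e^{-u}$,*
$$\Big(\frac1{\bar t}\sum_{t\le\bar t}D(\tilde C_t,C_t)^2\Big)^{1/2}\le c\Big(1+\frac{u+\log\bar t}{\sqrt N}\Big)\Big(\frac{NV}{\bar t}\Big)^{1/3}.$$

*Proof.* See Appendix B.3.

### 5.2 Stability of STVNN

An STVNN [3] with graph matrix $B$ maps a sequence $z^0$ to $\Phi(z^0,B)=z^L$ through
$$z^l_s=\sigma\Big(\sum_{t'=0}^{T-1}\sum_{k=0}^K(B^k\otimes H^l_{kt'})\,z^{l-1}_{s-t'}\Big),\qquad l=1,\dots,L.$$

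**Assumption 2.** The pointwise nonlinearity $\sigma$ is 1-Lipschitz, with $\sigma(0)=0$. For every layer $l$ and frequency $\omega$, the response $\lambda\mapsto\sum_{k,t'}H^l_{kt'}\lambda^ke^{-\mathrm i\omega t'}$ has norm at most one and is $P$-Lipschitz on $[0,1]$.

**Corollary 2.** *On the event of Theorem 1, all networks satisfying Assumption 2 and all square-summable inputs satisfy*
$$\|\Phi(z^0,\tilde C_t)-\Phi(z^0,C_t)\|_{\ell_2}\le c\,q\,LP\,R_\beta\,\|z^0\|_{\ell_2}.$$

*Proof.* By Parseval's identity, each layer is nonexpansive and fixes zero. Changing the graph matrix changes the layer's linear part by at most $P\,D(\tilde C_t,C_t)$ in operator norm. Replace the layers one at a time, as in [14]. ∎

The event does not depend on the parameters or the input, so both may be computed from the stream. Width, order and temporal memory enter only through Assumption 2.

### 5.3 Comparison with a single memory

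Let $a_1,\dots,a_t\ge0$ be deterministic weights with sum one, and let
$$\hat C^a=\sum_{s=1}^ta_s\,x_{t-s+1}x_{t-s+1}^\top .$$
This includes sliding windows. Up to initialization, it also includes the forgetting update of [3] for centered data, where $a_s\propto(1-\gamma)^{s-1}$.

**Theorem 3.** *Let $0<N\nu\le1$ and $t\ge N^{1/3}\nu^{-2/3}$. Taking the supremum over streams that satisfy Assumption 1 and $\|C_{s+1}-C_s\|\le\nu$ for all $s$,*
$$\inf_a\ \sup\ \mathbb E\,D(\hat C^a,C_t)\asymp\Big(N\nu\Big(1+\log\min\Big\{N,\frac1{N\nu}\Big\}\Big)\Big)^{1/3}.$$
*The constants depend only on $\kappa$. Exponential weights attain this order.*

*Proof.* See Appendix D.

On the same streams, Theorem 1(a) gives $\mathbb E\,D(\tilde C_t,C_t)\le c(N\nu)^{1/3}$. No choice of a fixed forgetting factor closes this gap.

## 6 Conclusion

The cost of distribution shifts for Lipschitz covariance filters is a sum of covariance tracking errors over dyadic dimensions. A multi-rate update attains it, while fixed weighted averages can fall short. Our results concern centered data and worst-case inputs, and the filter in the lower bound may have high order. Cheaper recursive updates, bounds in terms of effective rank, and an empirical evaluation remain open.

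## A Proof of Proposition 1

All constants in this appendix are absolute.

### A.1 The partition

Let $Z\subset\mathbb R$ be finite, with positive weights $\mu$ of total mass one. A *segment* is a set of consecutive points of $Z$. A product of segments $I\times J$ is *admissible* if
$$\min\{\operatorname{diam}I,\operatorname{diam}J\}\le\operatorname{dist}(I,J).$$
Its *weight* is $\mu(I\cup J)$, and it *touches* $x$ if $x\in I\cup J$.

**Lemma 1.** *There is a transposition-invariant partition of $Z\times Z$ into admissible blocks such that, for every $x\in Z$ and integer $\ell\ge0$, at most $c(\ell+1)$ blocks of weight at least $2^{-\ell}$ touch $x$.*

*Proof.* A *median* of a weighted ordered set is an element with at most half of the weight strictly on each side. Whenever we output a block, we also output its transpose. Empty blocks are discarded.

**Outer recursion.** Start with $Q=Z$. Let $m$ be a median of $Q$, and let $X,Y$ be the parts of $Q$ to its left and right. Output the admissible blocks $\{m\}\times\{m\}$, $\{m\}\times X$ and $\{m\}\times Y$. Recurse on $X$ and $Y$.

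If both parts are nonempty, it remains to partition $X\times Y$. For $z\in X\cup Y$, set
$$j(z)=\lfloor\log_2|z-m|\rfloor,\qquad j^*=\min\{\max_Xj,\ \max_Yj\}.$$
Write $X_G=\{z\in X:j(z)\in G\}$, and define $Y_G$ likewise. Output $X_{>j^*}\times Y$ and $X\times Y_{>j^*}$. At most one of these is nonempty. It is admissible because one side has diameter below $2^{j^*+1}$ and the distance is at least $2^{j^*+1}$.

**Inner recursion.** Let $G_0$ be the set of values $j(z)\le j^*$. Give it the weights
$$\tilde\mu(i)=\mu\{z\in X\cup Y:\ j(z)\in\{i-1,i\}\},$$
whose total is at most $2\mu(Q)$. Starting from $G=G_0$, split $G$ at a $\tilde\mu$-median $g$ into $G^-,\{g\},G^+$. This splits $X_G\times Y_G$ into nine products. Recurse on $X_{G^-}\times Y_{G^-}$ and $X_{G^+}\times Y_{G^+}$, and output the other seven.

These seven are admissible. For $X_{\{g\}}\times Y_{\{g\}}$, both diameters are below $2^g$ and the distance is at least $2^g$. In the other cases, one side has all values $j\le i$ and the other has all values $j>i$, for some $i$. The first side then has diameter below $2^{i+1}$, and the distance is at least $2^{i+1}$.

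**Counting.** Fix $x$ and $\theta=2^{-\ell}$. Only outer segments $Q\ni x$ with $\mu(Q)\ge\theta$ matter. They form a chain of length at most $\ell+1$. Each produces at most seven blocks outside its inner recursion.

Call such a $Q$ *active* if its inner recursion involves $x$. This means that $X,Y$ are nonempty, $x\ne m$ and $j(x)\le j^*$. An inner set $G$ at depth $d\ge0$ has $\tilde\mu(G)\le2^{1-d}\mu(Q)$. It produces at most 14 blocks, each of weight at most $\tilde\mu(G)$, and they touch $x$ only if $j(x)\in G$. Hence an active $Q$ contributes at most
$$14\Big(2+\log_2\frac{\mu(Q)}{\max\{\theta,\tilde\mu(j(x))\}}\Big)\tag{5}$$
relevant inner blocks. We show that these logarithms telescope.

List the active segments whose median lies to the right of $x$ as $Q_1\supset\dots\supset Q_p$, with medians $m_i=x+r_i$. Since $Q_{i+1}$ is active, it contains a point $y$ with $y-m_{i+1}>r_{i+1}/2$. Also $y<m_i$. Thus $r_i>\frac32r_{i+1}$, and so $r_{i+2}<r_i/2$.

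It follows that all points of $Q_{i+3}$ to the right of $x$ lie in $(x,x+r_i/2)$. Their distances from $m_i$ lie in $(r_i/2,r_i)$, so they are counted in the weight $\tilde\mu(j(x))$ of $Q_i$. They include $m_{i+3}$ and everything to its right in $Q_{i+3}$. Therefore this weight is at least $\mu(Q_{i+3})/2$.

Put $\mu_i=\mu(Q_i)$ for $i\le p$, and $\mu_i=\theta$ for $i>p$. The sum of (5) over $Q_1,\dots,Q_p$ is at most
$$14\sum_{i=1}^p\Big(3+\log_2\frac{\mu_i}{\mu_{i+3}}\Big)\le14(3p+3\ell)\le84(\ell+1).$$
Medians to the left of $x$ are treated symmetrically. ∎

To define $\mathcal P(A,b)$, clip the eigenvalues of $A$ to $[0,1]$ and round them down to multiples of $b$. Call the resulting matrix $A'$. Let $Z$ be its spectrum, with multiplicities $d_z$ and eigenprojectors $\Pi_z$. Apply Lemma 1 with
$$\mu(z)=\frac12\Big(\frac{d_z}N+\frac1{|Z|}\Big),$$
and identify each segment with its interval of eigenvector indices.

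A block of level at most $\ell<n(b)$ has a side with more than $k_{\ell+1}$ indices, so its weight exceeds $2^{-\ell-2}$. Moreover, $|Z|\le\min\{N,2/b\}\le2\cdot4^{n(b)+1}$, so every block has weight at least $2^{-2n(b)-4}$. Thus, for each $\ell\le n(b)$, at most $c(\ell+1)$ blocks of level at most $\ell$ touch a given point. Since $\eta_\ell$ is nonincreasing, summation by parts gives
$$\max_{x\in Z}\sum_{I\times J\text{ touching }x}\eta_{\ell(I,J)}\le c\sum_{\ell=0}^{n(b)}\eta_\ell.\tag{6}$$

### A.2 Linearization

For a smooth matrix-valued function $G$, put $G[x,y]=(G(y)-G(x))/(y-x)$ and $G[x,x]=G'(x)$. By the Daleckii–Krein formula, the derivative of $B\mapsto G(B)$ at $A'$ is
$$\mathcal L_G(E)=\sum_{x,y\in Z}\Pi_xE\Pi_y\otimes G[x,y].$$

**Lemma 2.** *If $G$ is smooth and 1-Lipschitz, and $I\times J$ is admissible, then $\|\mathcal L_G(\Pi_IE\Pi_J)\|\le2\|\Pi_IE\Pi_J\|$.*

*Proof.* A kernel of the form $U(x)V(y)$ acts by left and right multiplication with block-diagonal matrices. Its action has norm at most $\max_I\|U\|\max_J\|V\|$. This settles the case where one side is a single point.

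Otherwise, suppose by symmetry that $\operatorname{diam}I=2r\le\operatorname{dist}(I,J)$. Let $x_0$ be the midpoint of the convex hull of $I$. Then $|x-x_0|\le r$ on $I$ and $|y-x_0|\ge3r$ on $J$. Expand
$$G[x,y]=\sum_{i\ge0}\frac{(G(y)-G(x_0))-(G(x)-G(x_0))}{y-x_0}\Big(\frac{x-x_0}{y-x_0}\Big)^i.$$
The $i$-th term is a difference of two product kernels, with bounds $3^{-i}$ and $3^{-i-1}$. These bounds sum to 2. ∎

The next lemma follows the method of [7].

**Lemma 3.** *Let $H$ be 1-Lipschitz and $0<\delta\le1$. There is a smooth $c$-Lipschitz function $G$ such that every symmetric $E$ with $\|E\|\le\delta$ satisfies*
$$\|H(A'+E)-H(A')-\mathcal L_G(E)\|\le c\delta.$$

*Proof.* Subtract $H(0)$ and apply a fixed cutoff equal to one on $[-1,2]$. We may then assume that $H$ is compactly supported, bounded by $c$, and $c$-Lipschitz.

Let $\varphi$ be a Schwartz function of integral one whose Fourier transform is supported in $[-1,1]$. The functions $H_j=H*2^j\varphi(2^j\cdot)$ are $c$-Lipschitz and satisfy $\|H-H_j\|_\infty\le c2^{-j}$. Put $U_0=H_0$ and $U_j=H_j-H_{j-1}$ for $j\ge1$. Then $\|U_j\|_\infty\le c2^{-j}$, and $U_j$ has Fourier support in $[-2^j,2^j]$.

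For real $\zeta$ and complex $s$, Duhamel's formula gives $\|e^{\mathrm i\zeta(A'+sE)}\|\le e^{|\zeta||s|\|E\|}$. By Fourier inversion, $s\mapsto U_j(A'+sE)$ extends to an entire function of exponential type at most $2^j\delta$. On the real line it is bounded by $c2^{-j}$.

Bernstein's inequality [15] states that an entire function $f$ of exponential type at most $a$ satisfies $\sup_{\mathbb R}|f'|\le a\sup_{\mathbb R}|f|$. Apply it twice after pairing with unit vectors. The second derivative of $s\mapsto U_j(A'+sE)$ then has norm at most $c2^j\delta^2$.

Take $G=H_r$, where $2^{-r}\le\delta<2^{1-r}$. Its Taylor remainder is at most $\sum_{j\le r}c2^j\delta^2\le c\delta$, and $\|H-G\|_\infty\le c\delta$. ∎

### A.3 Summing the blocks

Let $T_{IJ}$ be operators supported on the blocks of the partition. For unit vectors $v,v'$,
$$|\langle v,T_{IJ}v'\rangle|\le\tfrac12\|T_{IJ}\|\big(\|v_I\|^2+\|v'_J\|^2\big).$$
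Summing yields
$$\Big\|\sum T_{IJ}\Big\|\le\max_{x\in Z}\sum_{I\times J\text{ touching }x}\|T_{IJ}\|.$$
By (6) and Lemma 2, for every smooth $c$-Lipschitz $G$,
$$\|B-C\|+\|\mathcal L_G(B-C)\|\le c\sum_\ell\eta_\ell.\tag{7}$$

Weyl's inequality shows that clipping moves the eigenvalues of $A$ by at most $\|A-C\|$. Hence $\|C-A'\|\le2\|A-C\|+b$. Therefore $\delta=b+\|B-A'\|+\|C-A'\|$ is bounded by the right side of (3).

If $\delta>1$, then (1) gives $D(B,C)\le2\delta$. Otherwise, apply Lemma 3 to $B-A'$ and to $C-A'$, and subtract:
$$\|H(B)-H(C)\|\le c\delta+\|\mathcal L_G(B-C)\|.$$
Now use (7) and take the supremum over $H$. ∎

## B Proofs of Theorem 1 and Corollary 1

### B.1 Concentration on blocks

**Lemma 4.** *Let Assumption 1 hold, let $p\ge1$, and let $\Pi,\Pi'$ be orthogonal projectors of rank at most $p$.*

*(i) If the projectors and the weights $a_s$ are deterministic, then with probability at least $1-e^{-p}$,*
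$$\Big\|\Pi\sum_sa_s(x_sx_s^\top-C_s)\Pi'\Big\|\le c\big(\|a\|_2\sqrt p+\|a\|_\infty p\big).$$
*This part uses only the weaker summability condition $\sum_j\sup_s\|\Psi_{s,j}\|\le\kappa$.*

*(ii) Let $W\ge\max\{N,w\}$, and let the projectors be functions of $(\xi_r)_{r\le t-2W}$. With probability at least $1-4e^{-p}$,*
$$\|\Pi(S_w-\mathbb ES_w)\Pi'\|\le c\big(\sqrt{p/w}+p/w\big).$$

*Proof.* (i) For a unit vector $v$, the map $T_v:\xi\mapsto(v^\top x_s)_s$ is a sum of shifted block-diagonal maps, so $\|T_v\|\le\kappa$. We have
$$\sum_sa_s(v^\top x_s)(x_s^\top v')=\xi^\top M\xi,\qquad M=T_v^\top\operatorname{diag}(a)T_{v'},$$
with $\|M\|_F\le\kappa^2\|a\|_2$ and $\|M\|\le\kappa^2\|a\|_\infty$.

The Hanson–Wright inequality [16] states that this form deviates from its mean by more than $c(\|M\|_F\sqrt y+\|M\|y)$ with probability at most $2e^{-y}$. It extends to our infinite sums by truncation. Take $y=7p$ and a union bound over $1/4$-nets of the unit spheres in the two ranges. Each net has at most $9^p$ points, and the norm is at most twice the maximum over the nets.

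(ii) For $s>t-W$, write $x_s=y_s+f_s$, where $f_s$ contains the innovations with index at most $t-2W$. Let $S^{yy},S^{yf},S^{ff}$ be the corresponding window averages of outer products. The process $y$ is independent of $f$ and of the projectors.

The coefficients of $f$ have lags $j>W$, so $Wf$ satisfies the weaker summability condition. Apply (i) to $Wf$ with identity projectors and parameter $N+p$. With probability at least $1-e^{-p}$,
$$\|S^{ff}\|+\|\mathbb ES^{ff}\|\le cW^{-2}\big(1+(N+p)/w\big)\le cp/w.$$
Next, condition on the old innovations and apply (i) to $y$ for the pairs $(\Pi,\Pi')$, $(\Pi,\Pi)$ and $(\Pi',\Pi')$. This gives the claimed bound for $\Pi(S^{yy}-\mathbb ES^{yy})\Pi'$. It also bounds $\|\Pi S^{yy}\Pi\|$ and $\|\Pi'S^{yy}\Pi'\|$ by $c(1+p/w)$.

By Cauchy–Schwarz, each projected cross term has norm at most $c\sqrt{(1+p/w)p/w}$. The cross terms have mean zero. Adding these bounds proves the claim. ∎

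### B.2 Proof of Theorem 1

If $\varepsilon_0^2>1/6$, the claim follows from $D\le1$. Assume $\varepsilon_0^2\le1/6$.

**The oracle plan.** A window attaining $\varepsilon_\ell$ has length at least $k_\ell/\varepsilon_\ell^2\ge3w_\ell^*$. Hence
$$k_\ell\le w^*_\ell\le t/3,\qquad\beta(3w^*_\ell)\le\varepsilon_\ell\le\tau_\ell(w^*_\ell)\le\sqrt6\,\varepsilon_\ell.\tag{8}$$
Since $k/\varepsilon(k)^2$ is nondecreasing, $\mathbf w^*$ is a plan. By (8), $\operatorname{cost}(\mathbf w^*)\le\sqrt6R_\beta$.

**The good event.** Take $q$ as in (b). Apply Lemma 4 with $p=20qk_\ell$ to every constraint in (4) that occurs in any plan, using $\ell=0$ for the pilots. There are at most $2N^5(\log_2t)^2$ such constraints, and $qk_\ell\ge\sqrt N+u+\log\log t$. Since $k_\ell\le w$, we have $\sqrt{p/w}+p/w\le cq\tau_\ell(w)$.

For a large enough $c_\kappa$, a union bound shows that, with probability at least $1-e^{-u}$, all of these constraints satisfy
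$$\|A_W-\mathbb EA_W\|\le(\Gamma-1)\tau_0(W),\qquad\|\Pi_I^W(S_w-\mathbb ES_w)\Pi_J^W\|\le(\Gamma-1)\tau_\ell(w).$$
The biases obey $\|\mathbb EA_W-C_t\|\le\beta(3W)$ and $\|\mathbb ES_w-C_t\|\le\beta(w)$. By (8) and monotonicity, $C_t\in\mathcal K(\mathbf w^*)$ on this event.

**Part (a).** Only $W=w_0^*$ and $w=w_\ell^*$ are needed, so the same union bound holds with $q=1+u/\sqrt N$ and $\Gamma=c_\kappa q$. Before clipping, the estimate differs from $C_t$ by at most $\sqrt6\,\Gamma\varepsilon_\ell$ on each block of level $\ell$. The pilot is within $\sqrt6\,\Gamma\varepsilon_0$ of $C_t$. Proposition 1 with $b=\varepsilon_0$ gives the claim, and clipping preserves it.

**Part (b).** For any plan $\mathbf w$ and any $B,C\in\mathcal K(\mathbf w)$,
$$D(B,C)\le c\,\Gamma\operatorname{cost}(\mathbf w).\tag{9}$$
This follows from Proposition 1 with $A=A_{w_0}$, $b=\tau_0(w_0)$ and $\eta_\ell=2\Gamma\min_{i\le\ell}\tau_i(w_i)$.

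Let $\hat{\mathbf w}$ be the selected plan. On the good event, its cost is at most that of $\mathbf w^*$. Let $\mathbf v$ be the coordinatewise minimum of the two plans. It is a plan, and its constraints are a subset of those of either plan. Thus $\tilde C_t$ and $C_t$ both lie in $\mathcal K(\mathbf v)$.

The cost of $\mathbf v$ runs over the shorter of the two ranges of levels, and each term is the larger of the two corresponding terms. Therefore
$$\operatorname{cost}(\mathbf v)\le\operatorname{cost}(\hat{\mathbf w})+\operatorname{cost}(\mathbf w^*)\le2\sqrt6R_\beta.$$
Apply (9) to $\mathbf v$. ∎

### B.3 Proof of Corollary 1

At time $t\ge N$, use the profile $\beta_t(w)=\max_{s\le w}\|C_{t-s+1}-C_t\|$, and let $\varepsilon^{(t)}$ be the associated function. Fix $1\le k\le N$ and $0<\eta\le1$, and put $w=\lceil k/\eta^2\rceil$.

If $t\ge w$ and $\varepsilon^{(t)}(k)>\eta$, then $\beta_t(w)>\eta$. Also $\sum_{w\le t\le\bar t}\beta_t(w)\le wV$. So at most $w+wV/\eta\le4kV/\eta^3$ times satisfy $\varepsilon^{(t)}(k)>\eta$. Integrating this count gives, for $\eta_0=(kV/\bar t)^{1/3}$,
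$$\sum_{t=N}^{\bar t}\varepsilon^{(t)}(k)^2\le\bar t\eta_0^2+8kV/\eta_0=9\bar t\,(kV/\bar t)^{2/3}.$$
Apply Theorem 1(b) at all times, then Minkowski's inequality over the levels. The resulting sum of the terms $(k_\ell V/\bar t)^{1/3}$ is geometric. Times $t<N$ contribute at most $\sqrt{N/\bar t}\le(NV/\bar t)^{1/3}$. ∎

## C Proof of Theorem 2

### C.1 Perturbations that cancel in norm and add up after filtering

**Lemma 5.** *Let $b\in(0,1]$, $m=1+\lfloor n(b)/5\rfloor$ and $M=2^m$. Let $e=M^{-1/2}(1,\dots,1)^\top$. Then $2M\le N$. There are a diagonal $M\times M$ matrix $\Lambda$ with entries in $[1/3,2/3]$, symmetric matrices $G_1,\dots,G_m$, and a real 1-Lipschitz function $h$ with the following properties. Let $2^{-11}b\ge\eta_1\ge\dots\ge\eta_m\ge0$, and write $E_S=\sum_{i\in S}(-1)^i\eta_iG_i$.*

*(i) For every nonempty interval $S\subset\{1,\dots,m\}$, we have $\|E_S\|\le2\eta_{\min S}$.*

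*(ii) Every row of $E_S$ has squared norm $\sum_{i\in S}\eta_i^22^{i-m}$.*

*(iii) For $E=E_{\{1,\dots,m\}}$ and either sign,*
$$\pm\,e^\top\big(h(\Lambda\pm E)-h(\Lambda)\big)e\ge\frac1{16}\sum_i\eta_i.$$

*Proof.* If $n(b)<5$, then $M=2$. Otherwise $N\ge2^{10}$ and $M\le2N^{1/10}$. In both cases $2M\le N$. Note also that $32^m\le32/b$.

Index coordinates by $z\in\{0,1\}^m$. Set $G_i(z,z')=2^{i-m}$ if $z,z'$ first differ at position $i$, and zero otherwise. These matrices are doubly stochastic and have disjoint supports. Each row of $G_i$ has $2^{m-i}$ nonzero entries, which gives (ii).

Let $Q_i$ be the orthogonal projector that averages over all bits after position $i$, and let $Q_{-1}=0$. Then $G_i=2Q_{i-1}-Q_i$. On the range of $Q_j-Q_{j-1}$, the matrix $G_i$ acts as $1$, $-1$ or $0$ according as $i>j$, $i=j$ or $i<j$. Each eigenvalue of $E_S$ is thus an alternating sum of nonincreasing terms, plus at most one further term. This proves (i).

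Define
$$\lambda_z=\frac13+\sum_iz_i4^{-i},\qquad h(\lambda_z)=\frac14\sum_i(-1)^iz_i4^{-i},\qquad\Lambda=\operatorname{diag}(\lambda_z).$$
The points $\lambda_z$ are separated by at least $g=4^{-m}$. If $z,z'$ first differ at $i$, the later digits contribute at most a third of the leading term to either difference. Therefore
$$\frac18\le(-1)^i\,\frac{h(\lambda_z)-h(\lambda_{z'})}{\lambda_z-\lambda_{z'}}\le\frac12.\tag{10}$$
Extend $h$ to be constant within distance $g/4$ of each $\lambda_z$, linear between these intervals, and constant on the two remaining rays. The slopes at most double, so $h$ is 1-Lipschitz. Also $|h|\le1/12$.

We have $\|E\|\le2^{-10}b\le g/4$. Hence
$$h(\Lambda\pm E)=\sum_z\frac{h(\lambda_z)}{2\pi\mathrm i}\oint_{|\zeta-\lambda_z|=g/2}(\zeta-\Lambda\mp E)^{-1}\,d\zeta.$$
Expand the resolvent to first order in $E$. On each circle, the remainder has norm at most $16\|E\|^2/g^3$. Its total contribution is at most
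$$\frac M{12}\cdot\frac{8\|E\|^2}{g^2}\le4\cdot32^m\eta_1^2\le\frac{\eta_1}{16}.$$
The linear term is the entrywise product of $\pm E$ with the divided differences of $h$. By (10), the product with $E$ dominates $\frac18\sum_i\eta_iG_i$ entrywise. Since $e^\top G_ie=1$, this proves (iii). ∎

### C.2 Hiding the perturbation in a stream

Apply Lemma 5 with $b=\varepsilon(N)$ and $\eta_i=2^{-11}\varepsilon(N4^{-i})$. We have $n(b)+1\le5m$ and $\varepsilon(4k)\le2\varepsilon(k)$. Grouping the terms of (2) in fives gives
$$R_\beta\le5\sum_{i=0}^{m-1}\varepsilon(N4^{-i})\le10\cdot2^{11}\sum_{i=1}^m\eta_i.\tag{11}$$

Let $v_i$ be the largest $w\le t$ with $\beta(w)<\varepsilon(N4^{-i})$. Then $v_1\ge\dots\ge v_m\ge1$. The definition of $\varepsilon$ forces $\sqrt{N4^{-i}/v_i}\ge\varepsilon(N4^{-i})$, so
$$v_i\eta_i^2\le2^{-22}N4^{-i}.\tag{12}$$
We switch level $i$ on during the last $v_i$ steps. That is, at lag $s$ we use $E^{(s)}=E_{\{i:v_i\ge s\}}$. In particular, $E^{(1)}=E$.

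Put $d=\lfloor N/M\rfloor-1\ge1$, so that $dM\ge N/3$. For $\theta\in\{\pm1\}^{M\times d}$ with rows $\theta_z$, define an isometry $U_\theta:\mathbb R^M\to\mathbb R^M\otimes\mathbb R^d$ on the standard basis by
$$U_\theta e_z=e_z\otimes\theta_z/\sqrt d.$$
It satisfies $U_\theta\Lambda=(\Lambda\otimes\mathrm{Id})U_\theta$. Let the samples be independent centered Gaussians with covariances
$$C^\theta_{t-s+1}=\begin{pmatrix}\Lambda&E^{(s)}U_\theta^\top\\U_\theta E^{(s)}&\Lambda\otimes\mathrm{Id}\end{pmatrix}\oplus\tfrac12\mathrm{Id},$$
where the last summand fills the remaining dimensions. All eigenvalues lie in $[1/4,3/4]$.

**The streams have profile $\beta$.** If no $v_i$ is smaller than $s$, then $C^\theta_{t-s+1}=C^\theta_t$. Otherwise, let $i$ be the first index with $v_i<s$. By Lemma 5(i),
$$\|C^\theta_{t-s+1}-C_t^\theta\|\le2\eta_i\le\varepsilon(N4^{-i})\le\beta(s).$$

**Single signs cannot be detected.** For covariances $C,C'\succeq\frac14\mathrm{Id}$, the sum of the two Gaussian Kullback–Leibler divergences is
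$$\tfrac12\operatorname{tr}\big(C'^{-1}(C-C')C^{-1}(C-C')\big)\le8\|C-C'\|_F^2.$$
By Lemma 5(ii), flipping one entry of $\theta$ changes the covariance at lag $s$ by a matrix of squared Frobenius norm $\frac8d\sum_{i:v_i\ge s}\eta_i^22^{i-m}$. By (12), the divergence between the two streams is at most
$$\frac{64}{dM}\sum_iv_i\eta_i^22^i\le192\cdot2^{-22}<10^{-4}.$$
By Pinsker's inequality, their total variation distance is below $0.01$.

**The filter output reveals the signs.** Omit the last summand of $C_t^\theta$ from the notation. The matrix maps $(v,\pm U_\theta v)$ to $((\Lambda\pm E)v,\ \pm U_\theta(\Lambda\pm E)v)$. Take the input $x=(e,0)$. The second block of $h(C_t^\theta)x$ is then $U_\theta f$, where
$$f=\tfrac12\big(h(\Lambda+E)-h(\Lambda-E)\big)e.$$
This vector does not depend on $\theta$, and Lemma 5(iii) gives $\|f\|\ge\frac1{16}\sum_i\eta_i$.

We finish with Assouad's argument [17]. Given $\hat y$, let $\hat\theta_{za}$ be the sign of $f_z\hat y_{za}$, using the second block of $\hat y$ and breaking ties arbitrarily. Then
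$$\|\hat y-h(C_t^\theta)x\|^2\ge\|f\|^2\,Y,\qquad Y=\sum_{z,a}\frac{f_z^2}{d\|f\|^2}\mathbf 1\{\hat\theta_{za}\ne\theta_{za}\}\in[0,1].$$
For uniformly random $\theta$, the total variation bound shows that each sign is wrong with probability at least $0.49$. Thus $\mathbb EY\ge0.49$, and $\mathbb P(Y\ge1/4)\ge0.32$. For some $\theta$, the error is therefore at least $\|f\|/2$ with probability at least $0.32$. By (11), this is at least an absolute constant times $R_\beta$.

Finally, the Bernstein polynomials of $h$ are 1-Lipschitz on $[0,1]$ and converge to $h$ uniformly there. Replacing $h$ with one at distance at most $\|f\|/4$ costs a factor of two. ∎

## D Proof of Theorem 3

Put
$$b=(N\nu)^{1/3},\qquad m=1+\lfloor n(b)/5\rfloor,\qquad\rho=b\,m^{1/3},\qquad w=N/\rho^2.$$
The claimed rate is comparable to $\rho$. Since $m\le1/b$, we have $\rho\le1$. Also $N\le w\le t$ and $\nu w=\rho/m\le b$. For weights $a$, write
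$$\bar C^a=\mathbb E\hat C^a,\qquad r(a)=\sqrt N\|a\|_2+N\|a\|_\infty .$$

**Sampling error.** Apply Proposition 1 with $A=C=\bar C^a$ and resolution $\min\{1,r(a)\}$. Fix $y\ge1$. By Lemma 4(i) with $p=20yk_\ell$ and a union bound over at most $N^2$ blocks, we may take
$$\eta_\ell=cy\big(\sqrt{k_\ell}\|a\|_2+k_\ell\|a\|_\infty\big)$$
with probability at least $1-e^{-y}$. Summing over levels and integrating the tail gives
$$\mathbb E\,D(\hat C^a,\bar C^a)\le c\,r(a).\tag{13}$$

**Upper bound.** Take normalized exponential weights with $\gamma=1/w$. Since $t\ge w$, they satisfy $a_s\le2\gamma(1-\gamma)^{s-1}$. Hence $r(a)\le4\rho$ and
$$\|\bar C^a-C_t\|\le\nu\sum_s(s-1)a_s\le2\nu w=2\rho/m.$$
Proposition 1 with $A=C=C_t$, resolution $b$ and $\eta_\ell=2\rho/m$ gives $D(\bar C^a,C_t)\le c\rho$. Combine this with (13).

**Lower bound for short memories.** Let $x_s=g_s/\sqrt2$, with independent standard Gaussian vectors $g_s$. Condition on their first coordinates. The off-diagonal entries of the first column of $\hat C^a$ are then independent Gaussians of variance $\frac14\sum_sa_s^2g_{t-s+1,1}^2$. Jensen's inequality gives
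$$\mathbb E\|\hat C^a-\tfrac12\mathrm{Id}\|\ge\pi^{-1}\sqrt{N-1}\,\|a\|_2.$$
Next, evaluate the quadratic form of $\hat C^a-\frac12\mathrm{Id}$ in the direction of the sample with the largest weight. Its mean is $\frac12(N-1)\|a\|_\infty$. By (1), these two bounds give $\mathbb E\,D(\hat C^a,C_t)\ge r(a)/c$. This settles the case $r(a)\ge c_1\rho$, for any fixed $c_1>0$.

**Lower bound for long memories.** Suppose $r(a)<c_1\rho$, with $c_1\le1/4$. By Cauchy–Schwarz, the lags with $s-1<w$ carry weight at most $\sqrt{2w}\,\|a\|_2\le\sqrt2c_1\le1/2$.

With the matrices of Lemma 5, take independent Gaussian samples with
$$C_{t-s+1}=\Big(\Lambda+2^{-11}\nu\min\{s-1,w\}\sum_{i=1}^m(-1)^iG_i\Big)\oplus\tfrac12\mathrm{Id}.$$
The alternating sum has norm at most 2, so this path lies in $\mathcal C$ and moves by at most $\nu$ per step. Its weighted mean is
$$\bar C^a=\Big(\Lambda+\eta\sum_i(-1)^iG_i\Big)\oplus\tfrac12\mathrm{Id},\qquad2^{-12}\rho/m\le\eta\le2^{-11}\rho/m\le2^{-11}b.$$
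Lemma 5(iii) gives $D(\bar C^a,C_t)\ge m\eta/16\ge2^{-16}\rho$. By (13) and the triangle inequality,
$$\mathbb E\,D(\hat C^a,C_t)\ge(2^{-16}-c\,c_1)\rho.$$
Choosing $c_1$ small enough completes the proof. ∎
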